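# How often can two nodes trade places in spectral ranking?

Claude

*Autonomous unpublished manuscript*

**Keywords:** spectral ranking; Oja flow; principal eigenvector; strongly regular graph; random graph

**Abstract.** This paper asks how many times two nodes of a connected simple graph can exchange order along the Oja flow, when the positive starting point is chosen to make this number as large as possible. We classify the graphs in which the answer is at most one for every pair. They are built from a strongly regular graph by adding isolated nodes, dominating nodes and symmetric designs. For the Erdős–Rényi graph $G(n,p)$ with fixed $0<p<1$, we prove that with probability tending to one the answer is exactly three for almost every pair, and that its maximum over all pairs is exactly seven.

## 1. Introduction

Spectral ranking orders the nodes of a graph by the principal eigenvector (PE) of its adjacency matrix. Tang and Li [1] proposed to compare two nodes from the initial behavior of a flow that converges to the PE; see also [2]. In dimension two, a trajectory that starts on the line $x_1=x_2$ and leaves it never returns, so its first move decides the comparison. In higher dimensions they note that repeated crossings can occur, and they choose tangent starts in the expectation that these rarely return. This suggests two questions. For which graphs does the 2-D picture remain exact? And how many crossings does a typical graph allow?

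The closest results concern rankings that depend on a parameter. Bartesaghi et al. [3] proved that two nodes with different PE entries exchange places only finitely often under exponential centralities. Deniskin and Benzi [4] bounded the number of exchanges for subgraph centrality by the number of distinct eigenvalues minus one, and asked for sharper bounds on specific classes of graphs. Their argument also applies to the flow considered here. For a dense random graph, whose spectrum is simple [5], it gives $n-1$. In other directions, threshold graphs are known to be uniquely ranked by neighborhood inclusion [6], rank convergence of HITS can be slow [7], and PE entries of random graphs concentrate [8].

This paper answers both questions for unweighted graphs. Theorem 2 classifies the connected graphs with the 2-D behavior. Theorem 3 shows that for $G(n,p)$ with fixed $p$ the bound $n-1$ can be replaced by $7$, and that $7$ is attained. The start may depend on the graph and on the pair. To our knowledge, neither result has appeared before.

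Throughout, $\mathbf 1$ is the all-ones vector, $J$ is an all-ones matrix, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2. From the 2-D case to crossing counts

Let $G$ be a connected graph with adjacency matrix $A=(a_{ij})$ and positive PE $v$. The flow in [1] is

$$\dot x=(x^Tx)Ax-(x^TAx)x. \tag{1}$$

Its solution is a smooth positive multiple of $e^{\|x(0)\|^2tA}x(0)$. For nodes $i\ne j$, labeled so that $v_i\ge v_j$, put

$$u=e_i-e_j,\qquad f_x(t)=u^Te^{tA}x.$$

The **crossing count** $\kappa(i,j)$ is the largest number of sign changes of $f_x$ on $(0,\infty)$, over all positive vectors $x$. Let $\kappa(G)$ be its maximum over all pairs.

The 2-D property is exactly $\kappa(i,j)\le1$. Indeed, a trajectory with two crossings can be restarted at the first one. Conversely, a start on the line that crosses it later can be moved slightly to create a second crossing.

The tangent starts of [1] are those with

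$$x_i(0)=x_j(0),\qquad \dot x_i(0)=\dot x_j(0),\qquad \ddot x_i(0)\ne\ddot x_j(0). \tag{2}$$

Equivalently, $f_x(0)=f_x'(0)=0\ne f_x''(0)$. Such a start predicts that $v_i-v_j$ has the sign of $f_x''(0)$.

**Lemma 1.**

(a) *If $q(A)u$ is nonnegative and nonzero for a real-rooted polynomial $q$ of degree $k$, then for every positive $x$ the function $f_x$ has at most $k$ zeros in $[0,\infty)$, counted with multiplicity.*

(b) *Suppose that $v_i>v_j$, and that $q(A)u$ has a negative entry for every nonzero real polynomial $q$ of degree less than $k$. Then $(f_x(0),\dots,f_x^{(k-1)}(0))$ takes every value in $\mathbb R^k$ as $x$ ranges over positive vectors, and $\kappa(i,j)\ge k$.*

(c) *If $v_i=v_j$, then $\kappa(i,j)=d-1$, where $d=\dim\operatorname{span}\{u,Au,A^2u,\dots\}$.*

*Proof.* (a) We have $q(\frac d{dt})f_x=(q(A)u)^Te^{tA}x>0$. By Rolle's theorem, each factor $\frac d{dt}-a=e^{at}\frac d{dt}e^{-at}$ removes at most one zero.

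(b) The vectors $(u^TA^mx)_{m<k}$ with $x>0$ form a convex cone. If it were not all of $\mathbb R^k$, it would lie in a closed half-space through the origin. This would give a nonzero $q$ of degree less than $k$ with $q(A)u\ge0$.

Choose $x_0>0$ for which the Taylor polynomial of $f_{x_0}$ of degree $k-1$ is $-t^{k-1}$. Using a right inverse of the linear map above, choose $x_s=x_0+O(s)$ with Taylor polynomial $-\prod_{m=1}^{k-1}(t-ms)$. As $s\downarrow0$, the vector $x_s$ is positive and

$$s^{1-k}f_{x_s}(st)\to-\prod_{m=1}^{k-1}(t-m)$$

locally uniformly. So $f_{x_s}$ changes sign $k-1$ times in $(0,ks)$ and is negative at $ks$. It is eventually positive because $v_i>v_j$, which gives one more sign change.

(c) Adding a multiple of $v$ to $x$ does not change $f_x$, so positivity is no restriction. Hence $f_x$ ranges over all combinations of $d$ distinct real exponentials. A nonzero combination has at most $d-1$ zeros with multiplicity, and $d-1$ zeros can be prescribed. ∎

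For example, the end nodes of a path on $n$ nodes have $\kappa=\lfloor n/2\rfloor-1$ by (c), so no bound holds for all graphs. Section 3 treats the graphs with $\kappa(G)\le1$, Section 4 treats random graphs, and Section 5 concludes. Two longer proofs are in the appendices.

## 3. Determining the graphs that behave as in the 2-D case

Call a regular graph *strongly regular* if $A^2\in\operatorname{span}\{I,A,J\}$. We include complete graphs, edgeless graphs and the graph with no nodes. A *symmetric design* is a square $0/1$ matrix $N\ne0,J$ with constant row and column sums such that $NN^T,N^TN\in\operatorname{span}\{I,J\}$.

To *attach* a matrix $N$ to a graph $H$, add a clique $P$ joined to all of $H$ and an independent set $B$ joined to none of $H$. Then connect $P$ to $B$ according to $N$. This is Tyshkevich's composition [10].

**Theorem 2.** *A connected graph has $\kappa(G)\le1$ if and only if it can be obtained from a strongly regular graph by repeatedly adding an isolated node, adding a node adjacent to all others, or attaching a symmetric design.*

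*Proof.* **Step 1: two local conditions.** Let $W_i$ be the set of nodes other than $j$ that are adjacent to $i$ but not to $j$, and define $W_j$ symmetrically. Then

$$w:=(A+a_{ij}I)u=\mathbf 1_{W_i}-\mathbf 1_{W_j}.$$

If $v_i>v_j$, then $v^Tw>0$, so $W_i\ne\emptyset$. If also $W_j\ne\emptyset$, every nontrivial combination of $u$ and $w$ has a negative entry, and $\kappa(i,j)\ge2$ by Lemma 1(b).

If $v_i=v_j$ and $\kappa(i,j)\le1$, Lemma 1(c) gives $Aw=\alpha u+\beta w$. Coordinates $i$ and $j$ of this identity give $|W_i|=\alpha=|W_j|$, so the two degrees are equal.

Thus $\kappa(G)\le1$ implies the following for all pairs:

- **(I)** if $\deg i>\deg j$, every neighbor of $j$ other than $i$ is adjacent to $i$;
- **(II)** if $\deg i=\deg j$, then $Aw\in\operatorname{span}\{u,w\}$.

Conversely, (I) gives $\kappa(i,j)\le1$ by Lemma 1(a), and (II) makes $f_x$ a combination of at most two exponentials.

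It remains to show that (I) and (II) characterize the stated class, now without assuming connectivity. Condition (I) defines the box-threshold graphs of Peled and Simeone [9]. We include the short argument for their decomposition in Step 3.

**Step 2: regular graphs.** Strong regularity implies (II) because $Ju=0$. Assume (II). If $k\notin\{i,j\}$ and $a_{ki}=a_{kj}$, then $(A^2u)_k=0$. So the number of common neighbors is the same for two edges that share a node, and for two non-edges that share a node.

If $G$ and its complement are both connected, $G$ is therefore strongly regular. If $G$ is disconnected, every node has a non-neighbor with which it shares no neighbor. Then no non-adjacent nodes share a neighbor, so $G$ is a union of equal cliques and is strongly regular. The remaining case follows by complementation, which replaces $A$ by $-I-A$ on $\mathbf 1^\perp$.

**Step 3: decomposition.** Suppose $G$ satisfies (I), is not regular, and has no isolated or dominating node. Let $P$ and $B$ be the sets of nodes of maximum and minimum degree. By (I):

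- a node of $B$ with a neighbor outside $P$ is adjacent to all of $P$;
- a node of $P$ with a neighbor in $B$ is adjacent to all other nodes outside $B$.

If some node of $B$ had a neighbor outside $P$, the minimum degree would exceed $|P|$. Every node of $B$ would then have such a neighbor, and the nodes of $P$ would be dominating. So all neighbors of $B$ lie in $P$.

As no node is isolated, some node of $P$ has a neighbor in $B$. The maximum degree is thus at least $n-|B|$, so every node of $P$ has a neighbor in $B$. Hence $G$ arises by attaching a matrix $N\ne0,J$ with constant row and column sums to $H=G-P-B$.

**Step 4: effect of the operations.** Let $G$ arise from $H$ by adding an isolated or dominating node, or by attaching any such $N$. Each new node is adjacent to all or none of $H$. So for pairs in $H$, condition (I) is unchanged. So is (II), because $u$ and $w$ then have sum zero.

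An added isolated or dominating node satisfies (I) with nodes of different degree. It has $w=0$ with nodes of equal degree.

After attaching $N$, degrees strictly decrease from $P$ to $H$ to $B$, and (I) holds between these sets. For $i,j\in P$ we have $w=N^Tu$ and $Aw=NN^Tu$. For $i,j\in B$ we have $w=Nu$ and $Aw=-w+N^TNu$. Thus (II) holds on $P$ and $B$ exactly when all the vectors $e_i-e_j$ are eigenvectors of $NN^T$ and $N^TN$, respectively. This means that both matrices are scalar on $\mathbf 1^\perp$, and hence lie in $\operatorname{span}\{I,J\}$.

Neither scalar is zero, since equal rows or equal columns would force $N\in\{0,J\}$. So both matrices are nonsingular, and $N$ is square.

Therefore $G$ satisfies (I) and (II) if and only if $H$ does and any attached matrix is a symmetric design. Induction on the number of nodes finishes the proof. ∎

## 4. Counting crossings in ER graphs

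**Theorem 3.** *Fix $0<p<1$ and let $G\sim G(n,p)$. With probability tending to one:*

(a) *$\kappa(G)=7$;*

(b) *all but $o(n^2)$ pairs have $\kappa(i,j)=3$;*

(c) *for $k=4,5,6,7$, the number of pairs with $\kappa(i,j)=k$ is $n^{(7-k)/2+o(1)}$.*

### 4.1. Setting

Write $M=I+A/p=J+S$. The matrix $S$ has zero diagonal, and its entries above the diagonal are independent and centered, with variance $\sigma^2=(1-p)/p$. Let $\mu_a$ be the $a$th moment of the semicircle law of variance $\sigma^2$. Fix $0<\varepsilon\le0.01$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$.

We use the following consequence of the isotropic semicircle law [11, Theorems 2.12 and 2.15, and (2.33)]. W.o.p., for all $a\le10$ and all $g,h\in\{e_1,\dots,e_n,\mathbf 1/\sqrt n\}$,

$$\|S\|\le3\sigma\sqrt n,\qquad |g^TS^ah-\mu_an^{a/2}g^Th|\le n^{(a-1)/2+\varepsilon}. \tag{3}$$

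To obtain it, integrate the resolvent estimate along a fixed contour around the spectrum. The random diagonal assumed in [11] changes $S^a$ by only $O(n^{(a-1)/2})$ in norm.

Let $\lambda$ be the top eigenvalue of $M$, and let $y$ be the PE scaled so that $\mathbf 1^Ty=n$. Under (3), $\lambda=n+O(\sqrt n)$ and $\lambda y=n\mathbf 1+Sy$. Hence $\|y-\mathbf 1\|=O(1)$ and $\lambda=n+\mathbf 1^TSy/n=n+O(n^\varepsilon)$. Expanding $y=n(\lambda-S)^{-1}\mathbf 1$ gives

$$\|y-\mathbf 1-S\mathbf 1/n\|=O(n^{-1/2+\varepsilon}),\qquad y_k=1+(S\mathbf 1)_k/n+O(n^{-1+\varepsilon}). \tag{4}$$

In particular, $y_k=1+O(n^{-1/2+\varepsilon})$, and the gap $\Delta=y_i-y_j\ge0$ satisfies

$$\Delta=\frac{\deg i-\deg j}{pn}+O(n^{-1+\varepsilon}). \tag{5}$$

The next lemma relates the crossing count to the gap (see proof in Appendix A).

**Lemma 4.** *Fix $K>0$. W.o.p., the following hold for all pairs and all $3\le k\le7$.*

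(a) *If $\Delta\ge n^{-(k-1)/2+2\varepsilon}$, then $q(A)u>0$ for a real-rooted $q$ of degree $k$. For odd $k$ one may take $q(A)=A^k$.*

(b) *If $\Delta\le Kn^{-(k-2)/2}$, then $q(A)u$ has a negative entry for every nonzero $q$ of degree less than $k$.*

We also need to count very small gaps (see proof in Appendix B). Let $Z(\eta)$ be the number of pairs with $\Delta\le\eta$.

**Proposition 5.** *There is $c_p>0$ such that, whenever $n^{-2.55}\le\eta=o(1/n)$,*

$$\mathbb EZ(\eta)=(c_p+o(1))\,n^{5/2}\eta.$$

*The expected number of ordered couples of disjoint pairs, both with gap at most $\eta$, is $(1+o(1))(\mathbb EZ(\eta))^2$.*

### 4.2. Proof of Theorem 3

We first handle overlapping pairs. Suppose a node lies in $D$ of the $Z=Z(\eta)$ close pairs. At least $D/2$ of its partners lie on the same side of it, and these are close to one another. Hence $Z\ge D^2/8$. It follows that at most $6Z^{3/2}$ ordered couples of close pairs intersect. With $m=\mathbb EZ$, Proposition 5 and Jensen's inequality give

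$$\mathbb EZ^2\le(1+o(1))m^2+6(\mathbb EZ^2)^{3/4}.$$

For $m\ge1$, this yields

$$\operatorname{Var}Z\le\big(O(m^{-1/2})+o(1)\big)m^2. \tag{6}$$

(a) Since $\mathbb EZ(n^{-2.55})\to0$, with probability tending to one every gap exceeds $n^{-2.55}>n^{-3+2\varepsilon}$. Lemmas 4(a) and 1(a) then give $\kappa(G)\le7$.

By (6), some gap is at most $Kn^{-5/2}$ with probability $1-O(K^{-1/2})-o(1)$. That pair has $\kappa\ge7$ by Lemmas 4(b) and 1(b). Now let $K\to\infty$.

(c) For $4\le k\le7$, the same lemmas place the number of pairs with $\kappa\ge k$ between

$$Z(n^{-(k-2)/2-\varepsilon})\quad\text{and}\quad Z(n^{-(k-2)/2+2\varepsilon}).$$

For $k\le6$, the first quantity has order $n^{(7-k)/2-\varepsilon}$ by (6). For $k=7$ we use the lower bound $1$ from (a).

The second quantity has expectation $O(n^{(7-k)/2+2\varepsilon})$. For $k\ge5$ this is Proposition 5. For $k=4$ it follows from (5), because $\deg i-\deg j$ takes each value with probability $O(n^{-1/2})$. Since $\varepsilon$ is arbitrary, Markov's inequality gives (c).

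(b) By (5) and Chebyshev's inequality, the expected fraction of pairs with $\Delta>Kn^{-1/2}$ is $O(K^{-2})+o(1)$. All other pairs have $\kappa\ge3$ by Lemmas 4(b) and 1(b). Let $K\to\infty$ and use (c). ∎

### 4.3. Consequences for pairwise comparisons

**Corollary 6.** *For fixed $0<p<1$, the following hold with probability tending to one.*

(a) *For all but $o(n^2)$ pairs, there are positive starts satisfying (2) that predict either order. For these pairs, a trajectory satisfying (2) returns to the line $x_i=x_j$ if and only if its prediction is wrong.*

(b) *For every positive $x$, the entries of $A^7x$ are in the same strict order as those of $v$. No polynomial in $A$ of degree at most six has this property.*

*Proof.* By the proof above, almost every pair satisfies both Lemma 1(a) and Lemma 1(b) with $k=3$. So $f_x''(0)$ can have either sign under (2). After the double zero at $t=0$, at most one simple zero remains. Since $f_x$ is eventually positive, that zero occurs exactly when $f_x''(0)<0$.

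For (b), we showed that $A^7u>0$ for every pair. We also found a pair for which $q(A)u$ has a negative entry whenever $q\ne0$ has degree at most six. ∎

Part (a) concerns all admissible starts. It does not contradict a high correct rate for a particular way of choosing the start, but it shows that (2) alone gives no guarantee.

## 5. Conclusion

The 2-D argument behind pairwise spectral comparison is exact precisely for the connected graphs built from strongly regular graphs and symmetric designs as in Theorem 2. In a dense random graph it fails by a bounded amount: a typical pair allows three crossings and the worst pair allows seven. Our proofs do not cover weighted graphs or $p\to0$.

## Appendix A. Proof of Lemma 4

**An expansion.** Put $\alpha=\Delta/\|y\|^2=O(n^{-3/2+\varepsilon})$. We claim that under (3), for $m\le7$ and in every entry,

$$M^mu=\alpha\lambda^my+S^mu+O(n^{m/2-1+2\varepsilon}). \tag{7}$$

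Let $z=u-\alpha y$, which is orthogonal to $y$, and let $\beta_a=\mathbf 1^TM^az$. Then

$$M^mz=S^mz+\sum_{a<m}\beta_aS^{m-1-a}\mathbf 1.$$

Multiply by $y^T$. The left side vanishes, and the term with $a=m-1$ is $n\beta_{m-1}$. Also $y^TS^mz=O(n^{m/2+\varepsilon})$, by (3) and $\|y-\mathbf 1\|=O(1)$, and $y^TS^b\mathbf 1=O(n^{b/2+1})$. Induction gives $\beta_a=O(n^{(a-1)/2+\varepsilon})$.

The entries of $S^b\mathbf 1$ are $O(n^{b/2+\varepsilon})$, and $\|\alpha S^my\|=O(n^{m/2-1+\varepsilon})$. This proves (7).

**Part (a).** Take $q(t)=(t-1)^k$ for odd $k$, and $q(t)=t^k-n(\mu_k/\mu_{k-2})t^{k-2}$ for even $k$. Both are real-rooted, and $q(M)=(A/p)^k$ in the odd case.

By (3), all entries of $q(S)u$ are $O(n^{(k-1)/2+\varepsilon})$. By (7), each entry of $q(M)u$ is therefore

$$(1+o(1))n^{k-1}\Delta+O(n^{(k-1)/2+\varepsilon})>0.$$

**Part (b).** For $l\notin\{i,j\}$ and $1\le m\le6$, put $Y_{l,m}=n^{-(m-1)/2}(S^mu)_l$. We show below that w.o.p., for each of the $2^6$ sign patterns, some $l$ has that pattern and satisfies

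$$|Y_{l,1}|>\tfrac12,\qquad |Y_{l,m}|>K+1\quad(2\le m\le6). \tag{8}$$

This suffices. By (7), for $1\le m<k$ the entry $(M^mu)_l$ then has the sign of $Y_{l,m}$, while $u_l=0$. For a nonconstant $q$, choose the pattern opposite to the signs of its coefficients. For a constant $q$, use that $u$ has both signs.

Fix a set $L$ of $\lceil\log^2n\rceil$ nodes outside $\{i,j\}$. Let $S'$ be $S$ with the rows and columns in $L$ set to zero. For $l\in L$ and $0\le b\le5$, put $X_{l,b}=n^{-b/2}(SS'^bu)_l$. Given $S'$, the vectors $X_l$ are independent and identically distributed. By Hoeffding's inequality they are $O(n^\varepsilon)$ w.o.p.

Splitting each walk at its first visit to $L$ gives

$$(S^mu)_l=\sum_{b<m}\sum_{l'\in L}(S^{m-1-b})_{ll'}(SS'^bu)_{l'}.$$

So by (3), w.o.p.,

$$Y_{l,m}=\sum_{b<m}\mu_{m-1-b}X_{l,b}+o(1). \tag{9}$$

Apply (3) to the minor $S'$. The vectors $h_b=n^{-b/2}S'^bu-\mu_bu$ have entries $O(n^{-1/2+\varepsilon})$, and

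$$h_a^Th_b\to2(\mu_{a+b}-\mu_a\mu_b)\qquad(1\le a,b\le5).$$

The limit is positive definite, being twice the covariance matrix of the first five powers of a semicircular variable.

By the Lindeberg central limit theorem, uniformly over such $S'$, the vector $(X_{l,b}-\mu_bX_{l,0})_{1\le b\le5}$ tends to a nondegenerate Gaussian independent of $X_{l,0}=S_{li}-S_{lj}$. So the limit law of $X_l$ has support $\{0,\pm1/p\}\times\mathbb R^5$. The unit triangular map in (9) preserves this support.

Hence, independently for each $l\in L$, the sums in (9) have a prescribed pattern and satisfy (8) with a fixed margin, with probability at least some $c(K)>0$. The failure probability $(1-c(K))^{|L|}$ permits a union bound over pairs and patterns. ∎

## Appendix B. Proof of Proposition 5

The plan is to average the two rows of a pair, which turns its gap into a sum with independent signs. We then apply the classical Fourier method for local limit theorems.

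### B.1. Averaging over pairs

Here a *matching* is a set of at most $2\log^2n$ disjoint pairs of nodes, adjacent or not. For a matching $\mathcal P$, let $\Pi_{\mathcal P}$ be the orthogonal projection that averages the two coordinates of each pair. Put $S_{\mathcal P}=\Pi_{\mathcal P}S\Pi_{\mathcal P}$, and let $y^{\mathcal P}$ be the top eigenvector of $J+S_{\mathcal P}$ with coordinate sum $n$. For a pair $a=\{i,j\}$, write $u_a=e_i-e_j$ with a fixed orientation.

**Lemma 7.** *Assume (3), and let $\mathcal P\cup\mathcal Q$ be a matching with $\mathcal P\cap\mathcal Q=\emptyset$. For $a\in\mathcal Q$, put $\gamma_a=u_a^Ty^{\mathcal P}$ and $b_a=u_a^TSy^{\mathcal P\cup\mathcal Q}$. Then, for large $n$:*

(a) *$\|n\gamma-b\|=O(\sqrt n\,\|\gamma\|)$;*

(b) *$\|y^{\mathcal P}-\mathbf 1-S\mathbf 1/n\|\le n^{-0.48}$;*

(c) *$\gamma=Tb/n+O(n^{-1.9})$, where the matrix $T=I+O(n^{-1/2})$ depends only on $S_{\mathcal P\cup\mathcal Q}$ and the entries of $S$ among matched nodes.*

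*Proof.* Write $S'=S_{\mathcal P}$, $\Pi=\Pi_{\mathcal Q}$, $y'=y^{\mathcal P}$, $\bar y=y^{\mathcal P\cup\mathcal Q}$ and $e=y'-\bar y$. Let $U$ have the columns $u_a$, $a\in\mathcal Q$, so that $I-\Pi=UU^T/2$. The two eigenvalues $\lambda'$ and $\bar\lambda$ are $n+O(\sqrt n)$, and

$$\lambda'y'=n\mathbf 1+S'y',\qquad \bar\lambda\bar y=n\mathbf 1+\Pi S'\bar y.$$

Summing coordinates gives $\lambda'-\bar\lambda=\mathbf 1^TS'e/n=O(\|e\|)$. Subtracting gives

$$\lambda'e=S'e+\tfrac12Ub-(\lambda'-\bar\lambda)\bar y. \tag{10}$$

Applying $\Pi$ shows that $\|\Pi e\|=O(n^{-1/2}\|e\|)$. Since $e=\Pi e+U\gamma/2$,

$$\|e\|=O(\|\gamma\|),\qquad \|\Pi e\|=O(n^{-1/2}\|\gamma\|). \tag{11}$$

Applying $U^T$ to (10) gives $\lambda'\gamma=b+U^TS'e$, which proves (a).

With $\mathcal P=\emptyset$, (4) and (11) give $\|y-y^{\mathcal Q}\|=O(n^{-1/2+\varepsilon}\log n)$ for every matching $\mathcal Q$. This proves (b). It also shows that $\|\gamma\|\le n^{-1/2+2\varepsilon}$ in general.

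For (c), apply $U^TS'$ to (10) and combine the result with $\lambda'\gamma=b+U^TS'e$:

$$\lambda'^2\gamma=\big(\bar\lambda I+\tfrac12U^TSU\big)b+U^TS'^2e.$$

The matrices $U^TSU$ and $U^T(S^2-S'^2)U$ have polylogarithmic norm. So (3) and (11) give

$$U^TS'^2e=\sigma^2n\gamma+O(n^{1/2+2\varepsilon}\|\gamma\|).$$

Also $\lambda'^2-\bar\lambda^2=O(n\|\gamma\|)$. Both errors are $O(n^{4\varepsilon})$, so (c) holds with

$$T=\frac{n\,(\bar\lambda I+\frac12U^TSU)}{\bar\lambda^2-\sigma^2n}.\qquad ∎$$

Let $D_a$ be the set of nodes outside $a$ that are adjacent to exactly one node of $a$. W.o.p., $|D_a|=(\delta+o(1))n$ for all $a$, where $\delta=2p(1-p)$.

Let $\mathcal F$ reveal the whole graph except, for each $a\in\mathcal Q$ and each unmatched $k\in D_a$, which node of $a$ is adjacent to $k$. Given $\mathcal F$, these choices are independent fair signs $s_{ak}$. The matrix $T$ and the vector $\bar y=y^{\mathcal P\cup\mathcal Q}$ are $\mathcal F$-measurable, and

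$$p\,b_a=t_a+\sum_{k\in D_a\text{ unmatched}}s_{ak}\bar y_k, \tag{12}$$

where $t_a$ is $\mathcal F$-measurable.

### B.2. The coefficients avoid lattices

Define

$$\Psi_{a,\mathcal P}(\xi)=\sum_k\sin^2(\xi y^{\mathcal P}_k),$$

where $k$ ranges over the nodes of $D_a$ that are unmatched in $\mathcal P$.

**Lemma 8.** *There is $c>0$ such that the following hold w.o.p.*

(a) *Simultaneously for all $a$ and $\mathcal P$, we have $\Psi_{a,\mathcal P}(\xi)\ge cn\xi^2$ on $[0,1]$, and $\Psi_{a,\mathcal P}(\xi)\ge c\min(\xi^2,n)$ on $[1,n^{0.7}]$.*

(b) *For a fixed $\mathcal P$ with at most two pairs and $a\in\mathcal P$, we have $\Psi_{a,\mathcal P}(\xi)\ge cn$ on $[n^{0.7},n^{1.6}]$.*

*Proof.* The range $[0,1]$ follows from $y_k^{\mathcal P}=1+o(1)$. Elsewhere it suffices to treat each $\xi$ on a grid of mesh $1/n$, because $\sqrt\Psi$ is $O(\sqrt n)$-Lipschitz.

(a) Condition on the rows of $a$ and the edges inside $D_a$. The angles $\xi(1+(S\mathbf 1)_k/n)$, $k\in D_a$, are then independent. Each has the form $\beta+\theta X$, where $\theta=\xi/(pn)$ and $X$ is binomial with variance of order $n$.

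The set of $X$ for which $|\sin(\beta+\theta X)|<c_0\min(\xi/\sqrt n,1)$ consists of intervals of length $\ell\le\pi c_0\min(\sqrt n,1/\theta)$, repeated with period $\pi/\theta$. By unimodality, its probability is

$$O\big((\ell+1)(n^{-1/2}+\theta)\big)=O(c_0)+o(1).$$

This is at most $1/2$ for small $c_0$. So w.o.p., for all $a$, at least $|D_a|/3$ of the angles avoid that set.

Deleting the matched nodes removes only $O(\log^2n)$ of them. By Lemma 7(b), replacing $\mathbf 1+S\mathbf 1/n$ by $y^{\mathcal P}$ changes the square root of the sum by at most $\xi n^{-0.48}=o(\min(\xi,\sqrt n))$. This proves (a).

(b) Reveal the rows of the nodes in $\mathcal P$. Split all but $O(\log^2n)$ nodes of $D_a$ into matchings $\mathcal Q$ of $r=\lceil\log^2n\rceil$ pairs each, avoiding the nodes of $\mathcal P$. Fix one such $\mathcal Q$ and put $g=Tb/n$.

For $h\in\{0,\pm1\}^{\mathcal Q}$, let $\theta=2\xi T^Th/(pn)$. If $h_{a'}\ne0$, then $n^{-0.3}\le|\theta_{a'}|\le n^{0.7}$. Use (12), the inequality $|\cos x|\le e^{-\frac12\sin^2x}$, and part (a) for the matching $\mathcal P\cup\mathcal Q$. On an $\mathcal F$-measurable event of overwhelming probability, they give

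$$\big|\mathbb E[e^{2\mathrm i\xi h^Tg}\mid\mathcal F]\big|\le\rho^{|\operatorname{supp}h|}$$

for a constant $\rho<1$. Now

$$e^{-\sin^2x}\le1-\tfrac12\sin^2x=\tfrac34+\tfrac18e^{2\mathrm ix}+\tfrac18e^{-2\mathrm ix}.$$

Expanding the product over $\mathcal Q$ yields

$$\mathbb E\Big[\exp\Big(-\sum_{a'\in\mathcal Q}\sin^2(\xi g_{a'})\Big)\,\Big|\,\mathcal F\Big]\le\Big(\frac{3+\rho}4\Big)^r.$$

By Markov's inequality, $\sum_{a'}\sin^2(\xi g_{a'})\ge c'r$ w.o.p. for a constant $c'>0$. By Lemma 7(c), $\xi\|g-\gamma\|=o(1)$, so the same holds for $\gamma$ with a smaller constant. Finally, use $\sin^2(x-x')\le2\sin^2x+2\sin^2x'$ and sum over the matchings $\mathcal Q$. ∎

### B.3. The local limit

Take $\mathcal P=\emptyset$, and let $\mathcal Q$ consist of one pair or two disjoint pairs. Put $X_a=pb_a$ and $w=pn\eta=o(1)$. By Lemma 7(a), w.o.p.

$$\max_a|X_a|=(1+O(n^{-1/2}))\,pn\max_a|u_a^Ty|. \tag{13}$$

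Given $\mathcal F$, the $X_a$ are independent. In (12), the contributions of the two nodes of $a$ cancel. So $t_a$ is a sum of one term $\pm\bar y_k$ for each matched $k\in D_a$. The conditional characteristic function of $X_a$ is

$$\varphi(\xi)=e^{\mathrm i\xi t_a}\prod_{k\in D_a\text{ unmatched}}\cos(\xi\bar y_k).$$

Write $\xi=\pi m+\tau/\sqrt n$, with $m\in\mathbb Z$ and $|\tau|\le\pi\sqrt n/2$, and let $\Psi=\Psi_{a,\mathcal Q}$. Since $\|\bar y-\mathbf 1\|=O(1)$, the triangle inequality gives $\sqrt{\Psi(\xi)}\ge c|\tau|-C|\xi|$. Lemma 8 gives $\sqrt{\Psi(\xi)}\ge c|\xi|$ for $|\xi|\le\sqrt n$. Combining these and using Lemma 8 again, w.o.p.

$$|\varphi(\xi)|\le\begin{cases}e^{-c(m^2+\tau^2)},&|\xi|\le\sqrt n,\\ e^{-cn},&\sqrt n\le|\xi|\le n^{1.6}.\end{cases} \tag{14}$$

Next, in probability,

$$\sum_{k\in D_a}(\bar y_k-1)^2\to\delta\sigma^2,\qquad n^{-1/2}\sum_{k\in D_a}(\bar y_k-1)\to0.$$

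By Lemma 7(b), it suffices to check this with $(S\mathbf 1)_k/n$ in place of $\bar y_k-1$. It then follows from Chebyshev's inequality given the rows of $a$, since two row sums share only one entry.

Expanding the cosines, we obtain in probability, locally uniformly in $(m,\tau)$,

$$\varphi(\xi)=(-1)^{m|D_a|}e^{-\delta(\pi^2\sigma^2m^2+\tau^2)/2}+o(1). \tag{15}$$

For each $R$, there are continuous integrable functions $F_-\le\mathbf 1_{[-1,1]}\le F_+$ whose Fourier transforms are supported in $[-R,R]$ and which satisfy $\int(F_+-F_-)=O(1/R)$ [12]. Fourier inversion gives

$$\mathbb E[F_\pm(X_a/w)\mid\mathcal F]=\frac w{2\pi}\int\widehat F_\pm(w\xi)\,\varphi(\xi)\,d\xi.$$

Only $|\xi|\le R/w\le n^{1.6}$ contributes. Apply (14) and (15), use $w\to0$, and then let $R\to\infty$. We obtain

$$\mathbb P(|X_a|\le w\mid\mathcal F)=\frac{2w}{\sqrt{2\pi\delta n}}\,(\Theta_a+o(1)),\qquad \Theta_a=\sum_{m\in\mathbb Z}(-1)^{m|D_a|}e^{-\pi^2\delta\sigma^2m^2/2}.$$

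The error tends to zero in probability, and by (14) it is bounded w.o.p. So we may multiply over $a\in\mathcal Q$ and take expectations.

The parities of the $|D_a|$ are asymptotically independent and uniform, since each $|D_a|$ contains its own independent $\operatorname{Bin}(n-4,\delta)$ summand. The odd values of $m$ therefore average out. By (13),

$$\mathbb P\big(|u_a^Ty|\le\eta\text{ for all }a\in\mathcal Q\big)=\big((2c_p+o(1))\sqrt n\,\eta\big)^{|\mathcal Q|},$$

where

$$c_p=\frac p{\sqrt{2\pi\delta}}\sum_{m\in\mathbb Z}e^{-2\pi^2\delta\sigma^2m^2}>0.$$

Summing over pairs, and over ordered couples of disjoint pairs, proves the proposition. ∎
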